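# The Price of Robustness in Stochastic Repeated Second-price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who learns her value by winning second-price auctions can achieve polylogarithmic regret when values are independent of prices, and regret $\tilde O(\sqrt T)$ when both are arbitrary. We prove that no strategy does both. For every independent environment, we give an explicit lower bound on the regret of all strategies whose adversarial regret is at most $\rho$, and we show that it is attained up to logarithmic factors. When the price density is bounded above and below, the bound is of order $w\sqrt{T/\rho}$, where $w$ is the variance of the values. Adversarial regret $\tilde O(\sqrt T)$ therefore raises the optimal stochastic rate to $\tilde\Theta(T^{1/4})$. Moreover, any strategy with the $O(\log^2T)$ guarantee of kl-UCBID has regret $\Omega(T/\log^4T)$ in an i.i.d. environment with affiliated values. We also find where this conflict begins. If the $\tilde O(\sqrt T)$ guarantee is required only when the mean value is a nondecreasing $\lambda$-Lipschitz function of the price, the optimal exponent is $0$ for $\lambda<1$, $1/6$ for $\lambda=1$, and $1/4$ for $\lambda>1$.

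## 1. Introduction

In a second-price auction, a bidder who knows her value should bid it. An advertiser buying display space usually does not know it, and learns only from the auctions she wins. Efficient strategies for this task estimate the mean value of the items bought so far and bid close to that estimate. They thus treat the items bought as representative of those that went to competitors. Yet competitors may bid more for a placement because it is better, and the bidder can check this only by overbidding. This paper determines what the check costs.

### 1.1 Model

There are $T$ auctions, and $T$ is known. In auction $t$, the item has value $V_t\in[0,1]$, and the highest competing bid, or *price*, is $M_t\in[0,1]$. The bidder submits a possibly randomized bid $B_t$ without seeing either. If $M_t\le B_t$, she receives $V_t$, pays $M_t$ and observes both. Otherwise she observes neither. Our lower bounds remain valid if the price is revealed after every auction.

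### 1.2 Related Works

Weed et al. (2016) introduced this problem and gave separate algorithms for stochastic and adversarial values. Feng et al. (2018) extended the adversarial results to other mechanisms. Achddou et al. (2021) sharpened the stochastic analysis. Their algorithm kl-UCBID has regret $O(\log^2T)$, uniformly in the mean value, when the price density is bounded above and below. They also prove an $\Omega(\log T)$ lower bound for optimistic strategies and point out the discrepancy with the adversarial rate. These fast rates use the independence of $V_t$ and $M_t$. Recent work treats contextual marginal values (Wen et al., 2026) and dynamic values (Heymann and Sakhi, 2026). To our knowledge, it was not known whether the fast rates are compatible with an adversarial guarantee.

For finitely many arms, the two kinds of guarantee are compatible (Bubeck and Slivkins, 2012; Auer and Chiang, 2016; Zimmert and Seldin, 2021). Dann et al. (2023) extend this to other feedback structures, and Potfer et al. (2026) apply the approach to bidding in electricity reserve markets. The finite-armed bounds rely on a gap between the best action and the others, which is absent here. Auer and Chiang exhibit a conflict for stronger notions of adversarial regret, but it costs only a logarithmic factor.

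Polynomial costs of adaptation are known in other bandit problems (Lattimore, 2015; Locatelli and Carpentier, 2018; Hadiji, 2019). The closest in spirit are the results of Bilodeau et al. (2022) and Liu et al. (2024) on adapting to conditional independence in causal bandits. Our lower bound uses the same two-environment principle. Their frontier compares worst cases over two classes, whereas our main result identifies the cost in each independent environment.

### 1.3 Main Contributions

Section 3 determines, up to logarithmic factors, the least regret that a robust strategy can have in any given independent environment. No assumption on the price distribution is needed. For regular prices, one algorithm attains the bound without knowing the environment. The lower bound shows that the rates of Achddou et al. cannot be made robust to dependence by any change of algorithm.

Section 4 restricts the strength of the dependence and finds three regimes, separated by the point where the mean value can rise exactly as fast as the price. All proofs are in the appendix.

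## 2. Model and Assumptions

The utility of bid $b$ is $U_t(b)=(V_t-M_t)\mathbf 1\{M_t\le b\}$. In a *stochastic environment* $\nu$, the pairs $(V_t,M_t)$ are i.i.d. with law $\nu$, and the regret is
$$R_T(\nu)=T\sup_{b\in[0,1]}\mathbb E[U_1(b)]-\sum_{t=1}^T\mathbb E[U_t(B_t)].$$

The environment is *independent* if $\nu$ is a product law. We then write $v$ and $w$ for the mean and variance of $V_t$, and $F$ for the distribution function of $M_t$. Bidding $v$ is optimal. The environment is *affiliated* (Milgrom and Weber, 1982) if it has a density $p$ with respect to a product law such that $p(x',m')p(x,m)\ge p(x',m)p(x,m')$ whenever $x'\ge x$ and $m'\ge m$.

Adversarial bounds depend on the resolution of the benchmark bids (Weed et al., 2016), so we fix the grid $\mathcal B=\{0,1/T,\dots,1\}$. A strategy is **$\rho$-robust** if, for every fixed sequence $(V_t,M_t)_{t\le T}$,
$$\max_{b\in\mathcal B}\ \mathbb E\sum_{t=1}^T\big(U_t(b)-U_t(B_t)\big)\le\rho .$$

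For an independent environment and $b\ge v$, let
$$\ell(b)=\int_{(v,b]}(m-v)\,dF(m),\qquad \psi(b)=\int_{(v,b]}\sqrt{m-v}\,dF(m).$$
Thus $\ell(b)$ is the regret of bidding $b$ once. Our results are stated in terms of
$$\Gamma_\rho=\sup_{b\ge v}\frac{T\psi(b)}{\rho+T\ell(b)},\qquad \Pi_\rho(\nu)=w\,\Gamma_\rho^2 .$$

Some statements use the following condition, where $0<\underline\beta\le1\le\beta$.

**Assumption 1 (Regular prices).** The price has a density on $[0,1]$ with values in $[\underline\beta,\beta]$.

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

## 3. Robust Strategies

### 3.1 Specification of the Algorithm

ProbeBID takes a *base strategy*, with bids $A_t\in\mathcal B$, and occasionally raises its bid. Set
$$u=6\log T,\qquad L=300u,\qquad J=\lceil\log_2T\rceil,\qquad r=\frac{\rho}{4J}.$$
ProbeBID rounds observed prices up to $\mathcal B$ and runs at most $J$ epochs. Epoch $j=1,\dots,J$ uses $\kappa=2^j/\sqrt T$. Number its rounds $n=1,2,\dots$, and start from the functions $H_0\equiv r$ and $S_0\equiv0$ on $\mathcal B$. Round $n$ proceeds as follows.

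1. Draw $B_n\in\mathcal B$ so that $\mathbb P(B_n\ge m)=q_n(m)$ for $m\in\mathcal B$, where $q_n(m)=1$ for $m\le A_n$ and
$$q_n(m)=\min\Big\{1,\ \frac{L}{H_{n-1}(m)}\Big(1+\frac{\kappa}{\sqrt{m-A_n}}\Big)\Big\}\quad\text{for }m>A_n .$$
2. With $I_n=\mathbf 1\{M_n\le B_n\}/q_n(M_n)$, update
$$H_n(b)=H_{n-1}(b)+(M_n-A_n)\mathbf 1\{A_n<M_n\le b\}I_n,$$
$$S_n(b)=S_{n-1}(b)+U_n(b)I_n-U_n(B_n).$$
3. End the epoch if $S_n(b)+H_n(b)/2\ge3r/2$ for some $b\in\mathcal B$.

If epoch $J$ ends, ProbeBID switches to the exponential weights strategy of Lemma 7.

Step 1 is well defined because $H_{n-1}$ is nondecreasing on $\mathcal B$. The base strategy is shown only the feedback that its own bid would have produced. This feedback is available because $B_n\ge A_n$.

The quantity $S_n(b)$ estimates the regret against $b$. The quantity $H_n(b)-r$ estimates what bidding $b$ would have lost if the base bids were the true value. Testing before switching, and probing an action less often as its deficit grows, are ideas of Bubeck and Slivkins (2012) and Auer and Chiang (2016). The factor $(m-A_n)^{-1/2}$ follows the square-root rule for stratified sampling with unequal costs (Cochran, 1977).

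### 3.2 Upper Bound on the Regret

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $T\ge3$ and $C\sqrt T\log^3T\le\rho\le T$.*

*(i) ProbeBID is $\rho$-robust, whatever the base strategy.*

*(ii) Let $\nu$ be independent and let $\Lambda\le\rho/(C\log T)$. Suppose that, with probability at least $1-\delta$, the base strategy satisfies*
$$A_t\ge v\ \text{ for all }t\le T,\qquad \sum_{t=1}^T\ell(2A_t-v)\le\Lambda. \tag{1}$$
*Then ProbeBID satisfies*
$$R_T(\nu)\le\Lambda+C\big(1+\Pi_\rho(\nu)\big)\log^5T+\delta T .$$

Condition (1) asks that the base strategy be optimistic, and that its regret remain at most $\Lambda$ if its overbids were doubled.

### 3.3 Lower Bound on the Regret of Robust Strategies

**Theorem 2.** *Let $\rho\ge\sqrt T$. In every independent environment $\nu$, every $\rho$-robust strategy satisfies*
$$R_T(\nu)\ge\frac{\Pi_\rho(\nu)}{72}-\frac14 .$$
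*Moreover, if $\Pi_\rho(\nu)\ge18$, there is an affiliated environment $\nu'$ with the same price distribution such that every strategy satisfies*
$$R_T(\nu)>\Pi_\rho(\nu)/72\qquad\text{or}\qquad R_T(\nu')>2\rho .$$

The bound applies even to strategies designed for the given $\nu$. It requires neither optimism nor good performance in other independent environments.

**Idea of the proof.** Leave the values unchanged at prices below $v$. At price $v+x$, raise the mean value by $\min(\epsilon,\sqrt{\epsilon x})$. A win at that price costs $x$ under $\nu$ and provides at most $\epsilon x/w$ of Kullback–Leibler information. Detecting the change therefore costs about $w/\epsilon$, however the bidder probes. When $\sqrt\epsilon=3/\Gamma_\rho$, ignoring the change costs at least $3\rho$.

### 3.4 Analysis of the Optimal Trade-off

The constant base bid $\lceil Tv\rceil/T$ satisfies (1) with $\Lambda=2$ and $\delta=0$. The two theorems therefore match in every independent environment.

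**Corollary 3.** *For $\rho$ as in Theorem 1 and every independent $\nu$,*
$$\frac{\Pi_\rho(\nu)}{72}-\frac14\ \le\ \inf_{\rho\text{-robust strategies}}R_T(\nu)\ \le\ 2+C\big(1+\Pi_\rho(\nu)\big)\log^5T .$$

If no price falls in $(v,v+d)$, then $\psi\le\ell/\sqrt d$ and $\Pi_\rho\le w/d$. Robustness then costs only logarithmic factors, as it does for finitely many arms. For regular prices the cost is polynomial, and knowledge of $v$ is not needed to attain it.

**Corollary 4.** *Let $\nu$ be independent and satisfy Assumption 1, let $\rho$ be as in Theorem 1, and let $T$ be large enough. The threshold on $T$ and the constants $c',C'>0$ below depend only on $\underline\beta$ and $\beta$.*

*(i) If $\rho\le(1-v)^2T$, every $\rho$-robust strategy has $R_T(\nu)\ge c'w\sqrt{T/\rho}-1/4$.*

*(ii) ProbeBID, run on the version of kl-UCBID in Appendix D, depends only on $T$ and $\rho$ and satisfies*
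$$R_T(\nu)\le C'\big(1+w\sqrt{T/\rho}\big)\log^5T .$$

At the smallest admissible $\rho$, and for a fixed environment with $w>0$, the optimal regret is thus $\tilde\Theta(T^{1/4})$.

At the other end, suppose a strategy has regret $O(\log^2T)$ in just one such environment. Apply Theorem 2 with $\rho$ a small multiple of $T/\log^4T$, using the estimate of $\Pi_\rho$ in Appendix D. The strategy then has regret $\Omega(T/\log^4T)$ in an affiliated environment, which depends on $T$.

Small values, which are the focus of Achddou et al., make robustness cheaper because $w\le v$. For Bernoulli values with $v\le1/2$, polylogarithmic regret and $\tilde O(\sqrt T)$-robustness are compatible exactly when $v=\tilde O(T^{-1/4})$.

## 4. Robustness to Limited Dependence

A bidder may want protection only against moderate dependence. Let $\mathcal C_\lambda$ be the class of stochastic environments satisfying Assumption 1 in which
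$$g(m)=\mathbb E[V_t\mid M_t=m]$$
is nondecreasing and $\lambda$-Lipschitz. Let $\mathcal I$ be the class of independent environments satisfying Assumption 1 with $v\in[1/4,3/4]$. Define
$$R^*_\lambda(\rho)=\inf\Big\{\sup_{\nu\in\mathcal I}R_T(\nu)\ :\ \text{strategies with }\sup_{\nu\in\mathcal C_\lambda}R_T(\nu)\le\rho\Big\}.$$

**Theorem 5.** *Fix $\underline\beta$, $\beta$ and $\lambda>0$. For $T$ large enough, uniformly over $2C\sqrt T\log^3T\le\rho\le T$,*
$$1+R^*_\lambda(\rho)=\begin{cases}\tilde\Theta(1)&\text{if }\lambda<1,\\[2pt] \tilde\Theta\big(1+T^{2/3}/\rho\big)&\text{if }\lambda=1,\\[2pt] \tilde\Theta\big(\sqrt{T/\rho}\big)&\text{if }\lambda>1.\end{cases}$$

Any slope above one is therefore as costly as an arbitrary adversary.

**Idea of the proof.** For $\lambda>1$, the mean value can overtake the price without changing at any price below $v$, so only overbidding reveals the change. For $\lambda\le1$, a change that moves the best bid must also affect prices below $v$, where observations cost nothing. These observations determine $g(v)$ to within about $T^{-1/3}$. When $\lambda<1$, that is enough to locate the best bid. When $\lambda=1$, an undetected surplus of $T^{-1/3}$ can persist over a price range of length $\epsilon$. Missing it costs $\epsilon T^{2/3}$, and excluding it costs $1/\epsilon$.

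## 5. Conclusion

With regular prices and values of fixed positive variance, polylogarithmic regret is available only to a bidder who accepts nearly linear regret when values and prices are slightly dependent. The quantity $\Pi_\rho$ gives the cost of each level of protection, and a slope of one marks where this cost becomes polynomial. Our upper and lower bounds differ by a factor of order $\log^5T$, and our algorithms use the horizon. The exact logarithmic factors remain open.

# Supplementary Material

**Outline.** Appendix A contains two standard tools and the change of measure behind all our lower bounds. Appendices B to E prove Theorem 1, Theorem 2, Corollary 4 and Theorem 5, in that order.

**Additional Notation.** We write $\mathbb E_s$ for expectation given all values, prices and bids before round $s$, together with the base bid $A_s$.

## Appendix A. General Lemmas

### A.1 A Deviation Inequality

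**Lemma 6.** *Let $(X_s)$ be adapted, with $|X_s|\le1$. With probability at least $1-e^{-u}$, for all $n$,*
$$\sum_{s\le n}X_s\le\sum_{s\le n}\mathbb E_s[X_s+X_s^2]+u .$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_{s\le n}(X_s-\mathbb E_s[X_s+X_s^2])$ is a supermartingale. Apply Ville's inequality. ∎

### A.2 Exponential Weights

The next lemma is a grid version of the method of Weed et al. (2016) and Feng et al. (2018).

**Lemma 7.** *For $T\ge16$, there is a strategy whose expected regret against each $b\in\mathcal B$, on any fixed sequence of at most $T$ auctions, is at most $4\sqrt{T\log(T+1)}+1$.*

*Proof.* Round prices up to $\mathcal B$. For bids in $\mathcal B$, this changes no outcome and changes the regret by at most $1$.

Let $\theta=\sqrt{\log(T+1)/T}\le1/2$ and $p_t(b)\propto\exp(\theta\sum_{s<t}U_s(b)I_s)$. Bid $1$ with probability $\theta$, and otherwise draw the bid from $p_t$. Here $I_t=\mathbf 1\{M_t\le B_t\}/q_t(M_t)$, with $q_t(m)=\theta+(1-\theta)p_t([m,1])$.

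Since $|\theta U_t(b)I_t|\le1$, applying $e^x\le1+x+x^2$ to the sum of the weights gives
$$\sum_tU_t(b)I_t-\sum_{t,a}p_t(a)U_t(a)I_t\le\frac{\log(T+1)}\theta+\theta\sum_{t,a}p_t(a)U_t(a)^2I_t^2 .$$
We have $\mathbb E_tI_t=1$ and $\mathbb E_t\sum_ap_t(a)U_t(a)^2I_t^2\le p_t([M_t,1])/q_t(M_t)\le2$. The forced bids cost at most $\theta T$. The regret with rounded prices is therefore at most $\log(T+1)/\theta+3\theta T$. ∎

### A.3 Affiliated Alternatives

Let $\nu$ be independent with $w>0$, and let $\Delta:[0,1]\to[0,w/2]$ be nondecreasing. Define $\nu_\Delta$ by its density with respect to $\nu$:
$$p(x,m)=1+\Delta(m)(x-v)/w .$$
Its price distribution is still $F$, and its mean value at price $m$ is $v+\Delta(m)$. It is affiliated because
$$p(x',m')p(x,m)-p(x',m)p(x,m')=(\Delta(m')-\Delta(m))(x'-x)/w .$$

**Lemma 8.** *Let $h(m)=v+\Delta(m)-m$. Suppose that, for some $b^*\in[v,1]$, we have $h\ge0$ on $[0,b^*]$ and $h\le0$ on $[b^*,1]$. For a given strategy, put*
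$$G=\int_{(v,b^*]}h\,dF,\qquad Q=\mathbb E_\nu\sum_{t=1}^T\Delta(M_t)^2\mathbf 1\{M_t\le B_t\}.$$

*(a) If $Q\le w/8$, then $R_T(\nu_\Delta)\ge\frac34TG-\frac15\sqrt T$.*

*(b) If the strategy is $\rho$-robust, then $R_T(\nu_\Delta)\le\rho+1$.*

*Proof.* (a) For $|y|\le1/2$ we have $-\log(1+y)\le-y+y^2$. The Kullback–Leibler divergence from the value law under $\nu$ to the value law under $\nu_\Delta$ at price $m$ is thus at most $\Delta(m)^2/w$. Prices have the same law in both environments. By the chain rule, the divergence between the laws of the histories is at most $Q/w\le1/8$, even if all prices are revealed. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let
$$Y=\sum_{t=1}^T\int_{(v,b^*]}h(m)\mathbf 1\{m\le B_t\}\,dF(m)\in[0,TG].$$
The bid $b^*$ wins whenever $h(M_t)>0$ and loses whenever $h(M_t)<0$. Hence $R_T(\nu_\Delta)\ge TG-\mathbb E_{\nu_\Delta}Y$.

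Since $0\le h\le\Delta$ on $(v,b^*]$ and $w\le1/4$, the Cauchy–Schwarz inequality gives $\mathbb E_\nu Y\le\sqrt{TQ}\le\sqrt T/5$. Finally, $\mathbb E_{\nu_\Delta}Y\le\mathbb E_\nu Y+TG/4$.

(b) Let $b$ be the smallest grid point with $b\ge b^*$. As $h(b^*)=0$ and $\Delta$ is nondecreasing, $h\ge-1/T$ on $(b^*,b]$. Bidding $b$ instead of $b^*$ thus loses at most $1$ over all rounds. Average the robustness guarantee over sequences drawn from $\nu_\Delta$. ∎

## Appendix B. Proof of Theorem 1

By taking $C$ large, we may assume that $T$ is large, that $r\ge L$, and that $r^2\ge LT$.

### B.1 Reduction to Prices on the Grid

Rounding prices up changes no outcome, and it changes either notion of regret by at most $1$. At grid points $b\ge v$, it increases $\ell(b)$ by an amount in $[0,1/T]$ and $\psi(b)$ by at most $T^{-1/2}$. For rounded prices, the supremum defining $\Gamma_\rho$ may be restricted to grid points. So $\Gamma_\rho$ increases by at most $\sqrt T/\rho\le1$. At any $b\ge v$, $\ell(b)$ increases by at most $1/T$, so $\Lambda$ increases by at most $1$.

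These changes are absorbed by the constants. We assume from now on that prices lie in $\mathcal B$.

Within an epoch, write
$$Z_n(b)=\mathbf 1\{A_n<M_n\le b\}I_n,\qquad O_n(b)=U_n(\min(b,A_n))-U_n(B_n).$$
The definitions give $|O_n(b)|\le1$ and
$$0\le Z_n(b)\le\frac{H_{n-1}(b)}L,\qquad S_n(b)-S_{n-1}(b)=O_n(b)+(V_n-M_n)Z_n(b). \tag{2}$$

### B.2 Robustness

Fix a sequence and $b\in\mathcal B$. If $n$ is the last round played in an epoch, then $S_{n-1}(b)\le3r/2-H_{n-1}(b)/2$. By (2), $S_n(b)\le3r/2+1\le2r$. The final values of $S(b)$ over all epochs therefore sum to at most $2rJ=\rho/2$.

Whether a round precedes the switch is determined by the past, and $\mathbb E_tI_t=1$. The expected regret against $b$ before the switch is thus at most $\rho/2$. By Lemma 7, the remaining rounds and the rounding add at most $\rho/2$. This proves (i).

### B.3 Regret in an Independent Environment

**The favorable event.** For each epoch, each $b\in\mathcal B$ and each $K\in\{r,2r,4r,\dots,2^Tr\}$, apply Lemma 6 to the following three sequences, set to zero outside the epoch:
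$$X^{(1)}_s=-\frac{L}{2K}(M_s-A_s)Z_s(b)\mathbf 1\{H_{s-1}(b)\le K\},$$
$$X^{(2)}_s=\frac{L}{36K}(V_s-v)Z_s(b)\mathbf 1\{H_{s-1}(b)\le K\},\qquad X^{(3)}_s=\sqrt{u/T}\;O_s(b).$$
They are bounded by $1$ in absolute value, by (2). The total failure probability is at most $3J(T+1)^2T^{-6}\le1/T$.

We work on the event where all these inequalities and (1) hold. Its complement contributes at most $1+\delta T$ to the regret.

By (2), $H_n\le2H_{n-1}$. Given $n$ and $b$, we can therefore choose $K$ with $H_n(b)\le K<2H_n(b)$. With this choice, which we always make, the indicators above equal one for $s\le n$.

Write $\Gamma=\Gamma_r$. The inequality $\psi\le\sqrt\ell$ gives $\Gamma\le\frac12\sqrt{T/r}$. Since $n/(r+n\ell(b))$ increases with $n$,
$$n\psi(b)\le\Gamma\,(r+n\ell(b))\qquad\text{for }n\le T,\ b\ge v. \tag{3}$$

**Step 1: growth of $H_n$.** Let $b\ge v$. As $X^{(1)}_s\in[-1/2,0]$, we have $X^{(1)}_s+(X^{(1)}_s)^2\le X^{(1)}_s/2$. Hence
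$$\sum_{s\le n}\int_{(A_s,b]}(m-A_s)\,dF(m)\le2(H_n(b)-r)+\frac{4Ku}L\le3H_n(b).$$
For $m>2A_s-v$ we have $m-A_s\ge(m-v)/2$. The left side is thus at least $(n\ell(b)-\Lambda)/2$. Since $\Lambda\le r\le H_n(b)$,
$$r+n\ell(b)\le8H_n(b). \tag{4}$$
This also holds for $n=0$.

**Step 2: the cost of a round.** The conditional expected regret of round $n$ is
$$c_n=\int_{m>v}(m-v)q_n(m)\,dF(m).$$
Prices $m\le2A_n-v$ contribute at most $\ell(2A_n-v)$. For the other prices, $m-A_n\ge(m-v)/2$, and (4) gives $H_{n-1}(m)\ge(r+n\ell(m))/16$. Therefore
$$c_n\le\ell(2A_n-v)+16L\int_{m>v}\frac{(m-v)+\kappa\sqrt{2(m-v)}}{r+n\ell(m)}\,dF(m).$$

Group the grid points $m>v$ according to the integer $k$ for which $2^kr\le r+n\ell(m)<2^{k+1}r$. There are at most $J$ groups. By (3), a group with largest point $b$ contributes to the integral at most
$$2\,\frac{\ell(b)+\sqrt2\kappa\psi(b)}{r+n\ell(b)}\le\frac{3(1+\kappa\Gamma)}n .$$
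It follows that
$$c_n\le\ell(2A_n-v)+\frac{48LJ(1+\kappa\Gamma)}{n}. \tag{5}$$

**Step 3: the last epoch.** Let $j^*$ be the first index for which $\kappa\ge w\Gamma$. It exists because epoch $J$ has $\kappa\ge\sqrt T$. In epoch $j^*$ we have $\kappa\le\max(2/\sqrt T,2w\Gamma)$, so
$$\kappa\Gamma\le1+2w\Gamma^2\le1+T/r. \tag{6}$$
We show that the stopping condition is never met in this epoch.

By (5) and (6), $\sum_{s\le n}c_s\le\Lambda+O((1+T/r)\log^3T)$. This is at most $r/4$ when $C$ is large. Since bidding $v$ is optimal, $\mathbb E_sO_s(b)\le c_s$. The inequality for $X^{(3)}$ then gives
$$\sum_{s\le n}O_s(b)\le\frac r4+2\sqrt{uT}\le\frac{3r}8. \tag{7}$$

By independence, $(V_s-v)Z_s(b)$ has conditional mean zero. It vanishes if $b<v$. For $b\ge v$, $s\le n$ and $A_s<m\le b$,
$$\frac1{q_s(m)}\le1+\frac{H_n(b)\sqrt{m-v}}{L\kappa}.$$
The sum of the conditional variances is therefore
$$w\sum_{s\le n}\int_{(A_s,b]}\frac{dF}{q_s}\le T+\frac{w\,n\psi(b)H_n(b)}{L\kappa}\le\frac{9H_n(b)^2}L .$$
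The last step uses (3), (4), $\kappa\ge w\Gamma$ and $T\le r^2/L$. The inequality for $X^{(2)}$ now gives
$$\sum_{s\le n}(V_s-v)Z_s(b)\le\frac{H_n(b)^2}{4K}+\frac{36Ku}L\le\frac{H_n(b)}2. \tag{8}$$

Using (2), (7), (8) and $A_s\ge v$, we obtain
$$S_n(b)=\sum_{s\le n}O_s(b)+\sum_{s\le n}(V_s-A_s)Z_s(b)-(H_n(b)-r)\le\frac{11r}8-\frac{H_n(b)}2 .$$
So epoch $j^*$, if reached, lasts until the horizon.

**Step 4: summation.** The values of $\kappa$ double from one epoch to the next. Summing (5) over epochs $j\le j^*$ and using (6) bounds the total cost by
$$\Lambda+48LJ(1+\log T)\big(J+2+4w\Gamma^2\big).$$
Since $\Gamma=\Gamma_r\le(\rho/r)\Gamma_\rho=4J\Gamma_\rho$, this proves (ii). ∎

## Appendix C. Proof of Theorem 2

Write $\Pi=\Pi_\rho(\nu)$. If $\Pi<18$, the claimed lower bound is negative and there is nothing to prove. Otherwise, set
$$\epsilon=\frac9{\Gamma_\rho^2}=\frac{9w}\Pi\le\frac w2,\qquad \Delta(m)=\min\big\{\epsilon,\sqrt{\epsilon(m-v)_+}\big\},\qquad \nu'=\nu_\Delta .$$
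Lemma 8 applies with $b^*=v+\epsilon$, which is at most $1$ because $w\le1-v$.

For $x\ge0$, the function $\sqrt{\epsilon x}-x$ is nonnegative exactly when $x\le\epsilon$. Hence $G\ge\sqrt\epsilon\,\psi(b)-\ell(b)$ for every $b\ge v$. If $\gamma=T\psi(b)/(\rho+T\ell(b))$ is at least $\Gamma_\rho/3$, this yields
$$TG\ge\frac{3\gamma}{\Gamma_\rho}\big(\rho+T\ell(b)\big)-T\ell(b)\ge\frac{3\gamma}{\Gamma_\rho}\rho .$$
Taking the supremum over $b$ gives $TG\ge3\rho$.

On the other hand,
$$Q\le\epsilon\,\mathbb E_\nu\sum_t(M_t-v)_+\mathbf 1\{M_t\le B_t\}\le\epsilon R_T(\nu).$$
If $R_T(\nu)\le\Pi/72=w/(8\epsilon)$, Lemma 8(a) therefore gives
$$R_T(\nu')\ge\frac{9\rho}4-\frac\rho5>2\rho .$$
This is the second claim. Since $2\rho\ge\rho+1$, Lemma 8(b) gives the first. ∎

## Appendix D. Proof of Corollary 4

**The order of $\Pi_\rho$.** For $0\le x\le1-v$, Assumption 1 shows that $\psi(v+x)$ and $\ell(v+x)$ are within constant factors of $x^{3/2}$ and $x^2$. With $x_0=\sqrt{\rho/T}$, the quantity $\Gamma_\rho$ is thus within a constant factor of
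$$\sup_{0\le x\le1-v}\frac{x^{3/2}}{x_0^2+x^2}.$$
This supremum is at most $x_0^{-1/2}$, and it is at least $x_0^{-1/2}/2$ if $x_0\le1-v$. Hence $\Pi_\rho=O(w\sqrt{T/\rho})$, with a matching lower bound when $\rho\le(1-v)^2T$. Theorem 2 gives (i).

**The base strategy.** Let $A_1=1$. Suppose the base strategy has won $N\ge1$ auctions, with mean observed value $\bar V$. It computes
$$x=\max\{y\in[0,1]:N\,\mathrm{kl}(\bar V,y)\le u\}$$
and bids $A_t=\lceil Tx\rceil/T>0$. Here $\mathrm{kl}$ is the Bernoulli divergence. This is kl-UCBID with a fixed exploration level and rounded bids.

The observed values are i.i.d. By Chernoff's inequality for variables in $[0,1]$, with probability at least $1-2Te^{-u}$ we have $N\,\mathrm{kl}(\bar V,v)\le u$ for all $N\le T$. On this event $A_t\ge x\ge v$.

The inequality $\mathrm{kl}(p,y)\ge(\sqrt p-\sqrt y)^2$ gives $\sqrt x-\sqrt v\le2\sqrt{u/N}$, and so $(x-v)^2\le16xu/N$. Also $(A_t-x)^2\le A_t/T$. Therefore
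$$y_t:=\frac{(A_t-v)_+^2}{A_t}\le\frac{33u}N .$$

We always have $y_t\in[0,1]$. Apply Lemma 6 to $-\frac12y_t\mathbf 1\{M_t\le A_t\}$. Outside a further event of probability $e^{-u}$,
$$\sum_ty_tF(A_t)\le2\sum_ty_t\mathbf 1\{M_t\le A_t\}+4u\le2\big(1+33u(1+\log T)\big)+4u,$$
because each win increases $N$ by one. Finally,
$$\ell(2A_t-v)\le2\beta(A_t-v)^2\le2(\beta/\underline\beta)\,y_tF(A_t).$$
Thus (1) holds with $\Lambda=O(\log^2T)$ and $\delta=1/T$, and Theorem 1 gives (ii). ∎

## Appendix E. Proof of Theorem 5

Constants in this appendix may depend on $\underline\beta$, $\beta$ and $\lambda$.

### E.1 Lower Bounds

There is nothing to prove for $\lambda<1$. Let $\nu\in\mathcal I$ have uniform prices and Bernoulli values with $v=1/2$, so that $w=1/4$. Fix a strategy with regret at most $\rho$ on $\mathcal C_\lambda$.

In both constructions below, $\nu_\Delta\in\mathcal C_\lambda$, $b^*=v+\epsilon$ and $TG\ge2\rho$. Lemma 8(a) then forces $Q>1/32$, since $3\rho/2-\sqrt T/5>\rho$. The lemma requires $\epsilon\le1/8$. When $\epsilon>1/8$, the claimed rate is bounded by a constant and the lower bound is trivial.

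**Case $\lambda>1$.** Take $\Delta(m)=\min\{\epsilon,\lambda(m-v)_+\}$. Then $G=(1-1/\lambda)\epsilon^2/2$, and we choose $\epsilon$ so that $TG=2\rho$. Since $Q\le\lambda\epsilon R_T(\nu)$,
$$R_T(\nu)>\frac1{32\lambda\epsilon}=\Omega\big(\sqrt{T/\rho}\big).$$

**Case $\lambda=1$.** Let $\sigma=T^{-1/3}/6$ and $\epsilon=4\rho/(T\sigma)\ge2\sigma$. Take $\Delta(m)=\min\{\epsilon,(m-v+\sigma)_+\}$. Then $h=\sigma$ on $[v,v+\epsilon-\sigma]$, so $TG\ge T\sigma\epsilon/2=2\rho$.

Prices up to $v+\sigma$ contribute at most $T\int_0^{2\sigma}y^2dy=1/81$ to $Q$. At higher prices, $\Delta(m)^2\le2\epsilon(m-v)$. Hence $Q\le1/64+2\epsilon R_T(\nu)$, and
$$R_T(\nu)>\frac1{128\epsilon}=\Omega\big(T^{2/3}/\rho\big).$$

### E.2 Upper Bounds

Under Assumption 1, rounding the benchmark bid to $\mathcal B$ costs at most $\beta$ in total. For $\lambda>1$, it therefore suffices to apply Corollary 4(ii) with $\rho/2$. Assume from now on that $\lambda\le1$.

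**The strategy.** Let $\eta_s=(\log T/s)^{1/3}$ and $s_0=\lceil64\log T\rceil$, so that $\eta_s\le1/4$ for $s\ge s_0$. Let $n_*=2^{k_*}$ be the smallest power of two such that
$$n_*\ge s_0\qquad\text{and}\qquad\eta_{n_*}\le\frac{\rho}{T^{2/3}\log T}.$$
Then $n_*\le2\max(s_0,T^2\log^4T/\rho^3)=O(\sqrt T)$. The constants $C_1$ and $C_2$ used next are fixed below.

Split time into blocks $k=0,1,\dots$ of length $2^k$. Let $a_k$ be the mean of the values observed in block $k-1$, clipped to $[1/4,3/4]$, with $a_k=1/2$ if there are none. Bid $b_k=a_k$ throughout block $k$, with one exception: if $\lambda=1$, use
$$b_{k_*}=\min\{1,\ a_{k_*}+C_2\eta_{n_*}\}.$$

After round $s\ge s_0$ of block $k$, compute
$$D=\frac1s\sum(V_t-a_k)\mathbf 1\{M_t\in W\}$$
over these $s$ rounds, for the two windows $W=[0,\eta_s]$ and $W=[b_k-\eta_s,b_k]$. Both windows lie in $[0,b_k]$, so $D$ is observable. The test *passes* if $|D|\le C_1\eta_s^2$ for both windows. At the first failure, switch to the strategy of Lemma 7.

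Given the earlier blocks, the summands are i.i.d., bounded by $1$, and have second moment at most $\beta\eta_s$. Since $\log T/s=\eta_s^3$, Bernstein's inequality and a union bound give a constant $C_0$ such that, with probability at least $1-1/T$, every computed statistic satisfies
$$\Big|D-\int_W(g-a_k)\,dF\Big|\le C_0\eta_s^2. \tag{9}$$
We work on this event, whose complement adds at most $1$ to the regret.

**Environments in $\mathcal I$.** Each round before the switch is won with probability at least $\underline\beta/4$. Apply Chernoff's bound to the number of wins in each block and Hoeffding's bound to their mean value. With probability at least $1-1/T$, every block reached satisfies
$$|a_k-v|\le C_0'\sqrt{\log T/2^k}$$
for a constant $C_0'$. For blocks of length $O(\log T)$ this holds trivially.

For $s_0\le s\le2^k$, the right side is at most $C_0'\eta_s$. With $C_1=C_0+\beta C_0'$, all tests therefore pass. A bid $b$ costs at most $\beta(b-v)^2/2$, so the ordinary blocks cost $O(\log^2T)$ in total. The exceptional block, present only if $\lambda=1$, costs
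$$O(n_*\eta_{n_*}^2)=O\big(\log T+T^{2/3}\log^2T/\rho\big).$$
These are the claimed rates.

**Environments in $\mathcal C_\lambda$.** Set $C_2=1+(C_0+C_1)/\underline\beta$. Suppose the test passes at step $s$ of block $k$. By (9), the $F$-average of $g-a_k$ over each window is at most $(C_0+C_1)\eta_s/\underline\beta$ in absolute value. The Lipschitz property then controls $g(0)$ and $g(b_k)$, and monotonicity gives
$$|g(m)-a_k|\le C_2\eta_s\qquad\text{for all }m\le b_k. \tag{10}$$

The function $h(m)=g(m)-m$ is continuous and nonincreasing, with $h(0)\ge0\ge h(1)$. Its smallest zero $b^*$ is an optimal bid, and a bid $b$ costs at most $\beta|h(b)|\,|b-b^*|$.

A block with no passed test lasts at most $s_0$ rounds, so these blocks cost $O(\log^2T)$ together. In any other block, let $s$ be the last step at which the test passes. The block lasts at most $s+1$ rounds. If it is ordinary, (10) gives $|h(b_k)|\le C_2\eta_s$.

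*If $\lambda<1$*, then $|b_k-b^*|\le|h(b_k)|/(1-\lambda)$. The block costs $O(s\eta_s^2)$ with $s\le2^k$, and the total is $O(T^{1/3}\log^{2/3}T)$.

*If $\lambda=1$*, the blocks $k\le k_*$ contain fewer than $2n_*$ rounds. Among later blocks, only the last can end without a passed test at some step $s\ge n_*$, and it then lasts at most $n_*$ rounds. These rounds cost $O(\sqrt T)$.

Consider any remaining block $k>k_*$. Block $k_*$ passed its test at step $n_*$. By (10), $g(b_{k_*})\le b_{k_*}$, so $b^*\le b_{k_*}$. Applying (10) to that block again shows that $b^*=g(b^*)$ is within $2C_2\eta_{n_*}$ of $g(0)$. In block $k$, (10) gives $|b_k-g(0)|\le C_2\eta_{n_*}$. Hence
$$|b_k-b^*|\le3C_2\eta_{n_*}.$$
The block costs $O(s\eta_s\eta_{n_*})$, and the sum over these blocks is
$$O\big(T^{2/3}(\log T)^{1/3}\eta_{n_*}\big)=O\big(\rho/\log^{2/3}T\big).$$

In both cases, the expected regret after a switch is $O(\sqrt{T\log T})$ by Lemma 7. The total regret on $\mathcal C_\lambda$ is therefore at most $\rho$ for $T$ large enough. ∎
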